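\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{The Long-Delay Limit of Rate-Distortion Theory for Secrecy Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter and a receiver use a secret key to impose distortion on an adversary. The adversary intercepts their message and, after a delay of $d$ steps, observes the source and its reconstruction through two separate memoryless channels. Schieler and Cuff found the optimal tradeoff among communication rate, key rate, and payoff for $d=1$. For $d>1$ their bounds do not meet in general. We determine the limit, as $d\to\infty$, of $d$ times the minimum key rate, for every memoryless source, payoff function, and pair of disclosure channels on finite alphabets. The limit is a one-letter optimization, without a fixed bound on the auxiliary alphabets, and it is achievable at every $d$. It depends on a disclosure channel only through which input distributions the channel can tell apart. Under full disclosure, the key is measured by the Wyner common information of two slowly changing hidden states. For lossless communication with the source disclosed, the limit at maximum payoff, for the worst payoff function, is within four bits of $\log(1/\min_xP_X(x))$.
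\end{abstract}

\section{Introduction}
Perfect secrecy in Shannon's cipher system \cite{Shannon} consumes key at the entropy rate of the source. Yamamoto \cite{Yamamoto} asked how much distortion a smaller key can force on an eavesdropper. Cuff \cite{Cuff} and Schieler and Cuff \cite{SC} showed that this question has a robust answer once the past of the system is disclosed to the eavesdropper. Their theorem gives the full tradeoff when each symbol is disclosed right after it is used.

Information often takes longer to leak, and an adversary may have to commit to an action well in advance. Both situations are described by a delay of $d$ steps. Section IX of \cite{SC} gives a $d$-letter inner bound and a one-letter outer bound for this model, and reports that they differ. It also states that the key rate for lossless communication is of order $1/d$. The natural unit of cost is therefore the number of key bits \emph{per delay period}.

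We find the limit of this number in the full model of \cite{SC}, with lossy communication, a rate constraint, and noisy disclosure (Theorem~\ref{main}). The limit has features that the case $d=1$ does not suggest.
\begin{itemize}
\item Noise in the disclosure is worth nothing, provided distinct input distributions still give distinct output distributions. For such channels the result extends to joint disclosure, whose converse is left open in \cite{SC} even for $d=1$, and to channels controlled by the adversary.
\item Disclosing only the source and disclosing only the reconstruction give the same limit.
\item For lossless communication with the source disclosed, the cost of making each symbol unpredictable is governed by the rarest source letter. It can exceed the source entropy by any amount.
\end{itemize}
We do not determine the region at each finite $d$. We do show that the inner bound of \cite{SC} is always within a factor of two of the optimal key rate.

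Causal disclosure has also been studied over wiretap channels \cite{SSCP,SCP}, and related entropy arguments appear in repeated games \cite{GT,VG}. Those models have no added delay. Our codes are relatives of homophonic substitution \cite{JKM} and of one-shot ciphers with short keys \cite{Ho,Tsai}. In particular, the role of the rarest letter in one-shot perfect secrecy was observed by Ho, Chan, Grant, and Uduwerelle \cite{Ho}. Our converse conditions on a few randomly chosen coordinates, a device from \cite{Montanari,RT}.

\subsection{One key bit per delay period}
Let the source be $\mathrm{Bern}(p)$ with $0<p\le1/2$. Suppose it is sent losslessly and disclosed with delay $d$, and score the adversary by Hamming distortion. If $p=1/2$, one key bit can decide whether a block of $d$ symbols is complemented. The adversary learns that bit only when it is no longer in use. If $p<1/2$ this fails, because he can count the ones in a long block.

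Instead, pair the block with a \emph{decoy}: another i.i.d.\ $\mathrm{Bern}(p)$ block whose ones avoid those of the source. Let the adversary know both blocks, in an order set by one key bit. They differ in a fraction $2p$ of the positions, and there he is wrong half the time. His distortion is $p$, the largest that can be forced.

At $d=1$ the same distortion costs only $2p$ bits \cite[Theorem 2]{SC}. Nevertheless, Theorem~\ref{hamming} shows that the full bit is necessary as $d\to\infty$. With boundedly many key bits per period, the adversary has essentially a short list of candidates for a long block, and \emph{each candidate} must look like the source. At $d=1$, only the average of his beliefs is constrained.

\subsection{Organization}
Section~\ref{sec:prelim} gives the model and the results we use from \cite{SC}. Section~\ref{sec:main} states the main theorem, its special cases, and three examples. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse. Section~\ref{sec:other} treats joint and adversary-controlled disclosure. Two of the examples are computed in the appendices.

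\section{Preliminaries}\label{sec:prelim}
All alphabets are finite, logarithms are binary, $h$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. The source distribution $P_X$ has full support and smallest mass $p_{\min}$. The payoff $\pi(x,y,z)$ is real-valued, and $b=\max\pi-\min\pi$.

Node A observes an i.i.d.\ source $X^n$. It shares with Node B a key $K$ that is uniform on $[2^{nR_0}]$ and independent of $X^n$. An $(n,R,R_0)$ code consists of an encoder $P_{M|X^nK}$, with $M\in[2^{nR}]$, and a decoder $P_{Y^n|MK}$. Memoryless channels $P_{W_x|X}$ and $P_{W_y|Y}$ act on $X^n$ and $Y^n$, and we write $W_i=(W_{x,i},W_{y,i})$. The adversary, Node C, knows the code and chooses $Z_i$ from $(M,W^{i-d})$. Here $W^j$ is empty for $j\le0$.

\begin{defn}
A triple $(R,R_0,\Pi)$ is achievable with delay $d$ if some sequence of $(n,R,R_0)$ codes satisfies
\[
\liminf_{n\to\infty}\ \min_{\{z_i\}}\ \frac1n\sum_{i=1}^n\E\,\pi\big(X_i,Y_i,z_i(M,W^{i-d})\big)\ge\Pi .
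\]
Let $\Rcal_d$ be the closure of the set of these triples, and put
\[
\Scal_d=\{(R,\rho,\Pi):(R,\rho/d,\Pi)\in\Rcal_d\},\qquad
\rho_d(R,\Pi)=\min\{\rho:(R,\rho,\Pi)\in\Scal_d\},
\]
with $\min\emptyset=\infty$. Thus the minimum key rate is $\rho_d/d$.
\end{defn}

\begin{defn}
An \emph{$m$-letter distribution} is a Markov chain $W_x^m-X^m-(Q_0,V)-Y^m-W_y^m$ in which $X^m$ is i.i.d.\ $P_X$ and the outer links are the memoryless disclosure channels. It \emph{supports} $(R,\rho,\Pi)$ if
\begin{equation}\label{block}
mR\ge I(X^m;Q_0,V),\qquad \rho\ge I(W^m;V|Q_0),\qquad
m\Pi\le\sum_{j=1}^m\min_{z(\cdot)}\E\,\pi(X_j,Y_j,z(Q_0)).
\end{equation}
Let $\Bcal_m$ be the closure of the set of supported triples.
\end{defn}

The \emph{lossless model} has $W=X$, a payoff $\pi(x,z)$, a fixed rate $R\ge H(X)$, and the added requirement $\Prob[Y^n\ne X^n]\to0$. There we write $\rho_d(\Pi)$.

\begin{proposition}[Schieler and Cuff]\label{known}
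We have $\Bcal_1=\Scal_1$ and $\Bcal_d\subseteq\Scal_d$. In the lossless model, $\rho_d(\Pi)\le H(X^d|Q_0)$ for any $Q_0$ such that $d\,\Pi\le\sum_{j=1}^d\min_{z(\cdot)}\E\,\pi(X_j,z(Q_0))$.
\end{proposition}

These are Theorem 1 and Corollary 3 of \cite{SC}, applied to blocks of $d$ letters as in Section IX of that paper. The application is valid because an adversary with delay $d$ sees nothing of the current block.

\section{Main Result}\label{sec:main}
The limit involves two time scales. The variables $Q,V,S_x,S_y$ below are drawn once per delay period. Of these, $Q$ is public, $V$ is a shared secret, and $S_x,S_y$ are private states of Nodes A and B. The public variable $U$ changes at every step.

\begin{defn}\label{adm}
A distribution on finite alphabets of the form
\begin{equation}\label{factor}
P_{QV}\,P_{S_x|QV}\,P_{S_y|QV}\,P_{U|Q}\,P_{X|QUVS_x}\,P_{Y|QUVS_y}\,P_{W_x|X}\,P_{W_y|Y}
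\end{equation}
is \emph{admissible} if
\begin{enumerate}
\item[(i)] $X\sim P_X$, and $X$ is independent of $(Q,V,S_x)$;
\item[(ii)] $W_x-(Q,U,S_x)-V$ and $W_y-(Q,U,S_y)-V$ are Markov chains.
\end{enumerate}
Let $\Scal_\infty$ be the closure of the set of triples that satisfy, for some admissible distribution,
\begin{equation}\label{region}
R\ge I(X;U|Q,V,S_x),\qquad
\rho\ge I(S_x,S_y;V|Q),\qquad
\Pi\le\min_{z(\cdot)}\E\,\pi(X,Y,z(Q,U)).
\end{equation}
Put $\rho_\infty(R,\Pi)=\min\{\rho:(R,\rho,\Pi)\in\Scal_\infty\}$.
\end{defn}

Condition (i) says that the source looks right in every hidden state. Condition (ii) says that the states contain everything the disclosure can reveal about $V$.

\begin{thm}\label{main}
Fix $P_X$, $\pi$, $P_{W_x|X}$, and $P_{W_y|Y}$.
\begin{enumerate}
\item For every $d\ge1$, $\Scal_\infty\subseteq\Scal_d$.
\item There is a constant $C$ such that, if $d\ge2$ and $(R,\rho,\Pi)\in\Scal_d$, then
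\[
(R+\eps,\ \rho+\eps,\ \Pi-\eps)\in\Scal_\infty,\qquad \eps=C(1+\rho)\,d^{-1/5}\log d .
\]
\item At every $(R,\Pi)$ we have $\rho_1\le\rho_d\le\rho_\infty$ and
\[
\lim_{d\to\infty}\rho_d(R,\Pi)=\rho_\infty(R,\Pi).
\]
The limit is finite whenever $\rho_1(R,\Pi)$ is finite.
\end{enumerate}
\end{thm}

The inequality $\rho_1\le\rho_d$ is the outer bound of \cite{SC}. We have no fixed cardinality bound for Definition~\ref{adm}, but bounded alphabets suffice for any prescribed accuracy when $\rho$ is bounded (Section~\ref{sec:finish}). The disclosure channels enter only through (ii), which asks that certain input distributions have equal outputs. Hence the limit depends on a channel only through which input distributions it can tell apart.

\subsection{Full and one-sided disclosure}
Call a channel \emph{injective} if distinct input distributions give distinct output distributions. Examples are the identity and every erasure channel with erasure probability below one.

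\begin{cor}\label{cases}
Suppose one disclosure channel is injective and the other is injective or has constant output. Then $\Scal_\infty$ is the closure of the set of triples satisfying
\[
R\ge I(X;U|Q,S_x),\qquad \Pi\le\min_{z(\cdot)}\E\,\pi(X,Y,z(Q,U)),
\]
\[
\rho\ge\begin{cases}
I(S_x;S_y|Q)&\text{if one channel has constant output},\\[2pt]
\displaystyle\inf_{V:\ S_x-(Q,V)-S_y}I(S_x,S_y;V|Q)&\text{if both are injective},
\end{cases}
\]
for some $P_{QS_xS_y}P_{U|Q}P_{X|QUS_x}P_{Y|QUS_y}$ under which $X\sim P_X$ is independent of $(Q,S_x)$.
\end{cor}

The infimum is Wyner's common information \cite{Wyner} of the two states, conditioned on $Q$.

\begin{IEEEproof}
For an injective channel, (ii) says exactly that the kernel generating its input does not depend on $V$. This gives the case of two injective channels.

If $W_y$ is constant, its part of (ii) is vacuous. Average $P_{Y|QUVS_y}$ over $P_{S_y|QV}$ and discard $S_y$. The rate and payoff are unchanged, and the key term does not increase. Now rename $V$ as $S_y$. If $W_x$ is constant, do the same with $S_x$. By (i) the rate term equals $I(X;Q,U,V,S_x)$, so discarding $S_x$ does not increase it. In both cases, undoing the renaming gives the reverse inclusion.
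\end{IEEEproof}

\subsection{Lossless communication}
For a probability vector $\lambda=(\lambda_1,\dots,\lambda_k)$, define
\begin{equation}\label{psi}
\Psi(\lambda)=\max\ \E\,\min_z\sum_{j=1}^k\lambda_j\,\pi(\xi_j,z),
\end{equation}
where the maximum is over all joint distributions of $\xi_1,\dots,\xi_k$ in which each $\xi_j\sim P_X$. The $\xi_j$ are the candidates shown to the adversary, and $\lambda_j$ is the probability that the $j$th is real. Let $\Lcal$ be the closed convex hull of the pairs $(\rho,\Pi)$ such that $\rho\ge H(\lambda)$ and $\Pi\le\Psi(\lambda)$ for some $\lambda$.

\begin{thm}\label{lossless}
In the lossless model, put $\rho_\infty(\Pi)=\min\{\rho:(\rho,\Pi)\in\Lcal\}$. Then $\rho_d(\Pi)\le\rho_\infty(\Pi)$ for every $d$, and $\rho_d(\Pi)\to\rho_\infty(\Pi)$.
\end{thm}

\subsection{Lossless communication examples}
Let $\pi_{\max}=\min_z\E\,\pi(X,z)$ be the largest possible payoff. For Hamming distortion and $d=1$, the optimal payoff is $\min\{\phi(\rho),\pi_{\max}\}$, where $\phi$ linearly interpolates the points $(\log k,1-1/k)$, $k\ge1$ \cite[Theorem 2]{SC}. Let $\phi_\infty$ be obtained by truncating first and interpolating afterwards. That is, $\phi_\infty$ linearly interpolates the points
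\[
\big(\log k,\ \min\{1-1/k,\ \pi_{\max}\}\big),\qquad k\ge1 .
\]

\begin{thm}\label{hamming}
Let $\pi(x,z)=\mathbf 1\{x\ne z\}$, $p^*=\max_xP_X(x)$, and $N=\lfloor1/p^*\rfloor$. Then
\[
\max\{\Pi:(\rho,\Pi)\in\Lcal\}\le\phi_\infty(\rho).
\]
Equality holds for $\rho\le\log N$. It holds for all $\rho$ if only one letter has probability above $1/(N+1)$, and in particular if $p^*>1/2$.
\end{thm}

The proof is in Appendix~\ref{app:hamming}. For a $\mathrm{Bern}(p)$ source with $p<1/2$ and $0\le\Pi\le p$, it gives $\rho_\infty(\Pi)=\Pi/p$, whereas $\rho_1(\Pi)=2\Pi$.

Next let the adversary bet on or against any letter $x'$ at fair odds:
\begin{equation}\label{bet}
\pi\big(x,(x',\pm)\big)=\pm\big(\mathbf 1\{x=x'\}-P_X(x')\big).
\end{equation}
If his belief is $\mu$, he holds the payoff to $-\|\mu-P_X\|_\infty$. Attaining $\pi_{\max}=0$ therefore means that he learns asymptotically nothing about a typical current symbol.

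\begin{thm}\label{rare}
In the lossless model, $\rho_\infty(\pi_{\max})\le\log(1/p_{\min})+4$ for every payoff function. For the payoff \eqref{bet}, $\rho_\infty(\pi_{\max})\ge\log(1/p_{\min})$.
\end{thm}

This corrects a step in \cite{SC}. The proof of Theorem 7 there concludes that $H(X)$ bits per period always suffice. It uses the independence of each $X_j$ from the block $(X_1\oplus K,\dots,X_d\oplus K)$, which holds for uniform sources but not in general. Every nonuniform source has $H(X)<\log(1/p_{\min})$, so the conclusion fails for \eqref{bet} and large $d$. The order $1/d$ is correct, by Theorem~\ref{rare}.

\subsection{Lossy communication example}
We return to the example of \cite[Section IV-D]{SC}. Write $\alpha\star\beta=\alpha(1-\beta)+\beta(1-\alpha)$.

\begin{thm}\label{lossy}
Let $X,Y,Z$ be binary, $X\sim\mathrm{Bern}(1/2)$, and $\pi(x,y,z)=\mathbf 1\{x=y,\ x\ne z\}$. If either $X$ alone or $Y$ alone is disclosed, without noise, then
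\[
\Scal_\infty=\bigcup_{\alpha,\beta\in[0,1/2]}
\big\{(R,\rho,\Pi):\ R\ge1-h(\alpha),\ \ \rho\ge1-h(\beta),\ \ \Pi\le\tfrac12(1-\alpha\star\beta)\big\}.
\]
If it is $Y$ that is disclosed, then $\Scal_d=\Scal_\infty$ for every $d\ge1$.
\end{thm}

The proof is in Appendix~\ref{app:lossy}. At $d=1$, the last statement confirms a region whose optimality was supported numerically in \cite{SC}.

Now suppose $X$ is disclosed, and take $R=1-h(\alpha)>0$ and $\Pi=(1-\alpha)/2$. At $d=1$, a key rate of $R$ suffices. In the limit a full bit per period is needed, however small $R$ is. When $R<1$, raising the communication rate lowers this cost.

\section{Achievability Proof}\label{sec:ach}
\subsection{Holding the secret for one period}
\begin{IEEEproof}[Proof of Theorem~\ref{main}, part 1]
Fix an admissible distribution. Draw $(Q,V,S_x,S_y)$ once. Given these variables, draw $(U_j,X_j,Y_j,W_j)$, $j\in[d]$, independently from \eqref{factor}. Put $Q_0=(Q,U^d)$.

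By (i), $X^d$ is i.i.d.\ $P_X$. Given $(Q_0,V)$, the pairs $(S_x,X^d)$ and $(S_y,Y^d)$ are independent. So we have a $d$-letter distribution, and
\[
I(X^d;Q_0,V)\le I(X^d;Q_0,V,S_x)=d\,I(X;U|Q,V,S_x).
\]
By (ii), the law of $W^d$ given $(Q_0,V,S_x,S_y)$ does not depend on $V$. Also, $U^d$ is independent of $(V,S_x,S_y)$ given $Q$. Therefore
\[
I(W^d;V|Q_0)\le I(S_x,S_y;V|Q_0)=I(S_x,S_y;V|Q).
\]
The same independence shows that $(X_j,Y_j)$ has law $P_{XY|QU}(\cdot|Q,U_j)$ given $Q_0$. Hence every triple satisfying \eqref{region} lies in $\Bcal_d$, and Proposition~\ref{known} applies.
\end{IEEEproof}

\begin{IEEEproof}[Achievability in Theorem~\ref{lossless}]
Draw $V\sim\lambda$. Independently of $V$, draw i.i.d.\ lists $U_1,\dots,U_d$ from an optimal joint distribution in \eqref{psi}. Let $X_j$ be entry $V$ of $U_j$, and let $Q_0=U^d$. Then $X^d$ is i.i.d.\ $P_X$, $H(X^d|Q_0)\le H(\lambda)$, and the payoff at each position is $\Psi(\lambda)$. Including a random choice of $\lambda$ in $Q_0$ gives convex combinations. Apply Proposition~\ref{known} and take the closure.
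\end{IEEEproof}

\subsection{Balanced decoys}
To show that the limit is finite, we need candidates whose weighted empirical distribution is close to the prior, at an entropy cost that does not grow with the accuracy. This is a question of joint mixability \cite{Wang}.

We use systematic sampling \cite{Madow}. To take $L$ samples from a distribution $\mu$, divide a circle of length one into half-open arcs of lengths $\mu(x)$. Read off the letters at $L$ equally spaced points with a uniform random rotation. Each sample has law $\mu$, and each letter $x$ occurs $\lfloor L\mu(x)\rfloor$ or $\lceil L\mu(x)\rceil$ times.

\begin{lemma}\label{balanced}
Let $P$ be a distribution with smallest positive mass $p$, and let $\eta>0$. There are a finite probability vector $\lambda$ with $H(\lambda)\le\log(1/p)+4$ and variables $\xi_j\sim P$ such that, with probability one,
\[
\Big|\sum_j\lambda_j\mathbf 1\{\xi_j=x\}-P(x)\Big|\le\eta\quad\text{for all }x .
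\]
\end{lemma}
\begin{IEEEproof}
Work on the support of $P$. Put $L=\lceil2/p\rceil$ and $e_0=0$. In round $r\ge1$, take $L$ systematic samples from $\mu_r=P-2e_{r-1}$ with a fresh rotation. Let $\hat\mu_r$ be their empirical distribution and put $e_r=\hat\mu_r-\mu_r$.

The entries of $e_r$ sum to zero and have absolute value at most $1/L\le p/2$. Thus $\mu_{r+1}$ is a distribution. Since $\E e_r=0$ for all $r$, every sample has law $P$. The errors telescope:
\[
\sum_{r=1}^T2^{-r}(\hat\mu_r-P)=\sum_{r=1}^T2^{-r}(e_r-2e_{r-1})=2^{-T}e_T .
\]
Give weight $2^{-r}/L$ to each sample of round $r\le T$, and give the remaining weight $2^{-T}$ to one more sample from $P$. The total error is at most $2^{1-T}$ in each coordinate. For every $T$, the weights have entropy at most $2+\log L\le\log(1/p)+4$.
\end{IEEEproof}

\begin{IEEEproof}[Finiteness in Theorem~\ref{main}, part 3]
Suppose $\rho_1(R,\Pi)<\infty$. By $\Scal_1=\Bcal_1$, data processing, and compactness, some $P_{Y|X}$ has $I(X;Y)\le R$ and $\min_z\E\,\pi(X,Y,z)\ge\Pi$.

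Apply Lemma~\ref{balanced} to $P_Y$. Let $Q$ be constant, $V=S_x=S_y\sim\lambda$, $U=(\xi_j)_j$, and $Y=\xi_V$. Generate $X$ from $Y$ by $P_{X|Y}$. This distribution is admissible. Its rate term is $I(X;Y)$, and its key term $H(\lambda)$ is bounded independently of $\eta$. Its payoff is at least $\Pi-O(\eta)$. Let $\eta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{rare}]
The upper bound follows from Lemma~\ref{balanced} because $\Lcal$ is closed.

For the lower bound, take optimal candidates in \eqref{psi} for the payoff \eqref{bet}. Fix a letter of probability $p_{\min}$, and let $A$ be the set of indices $j$ at which $\xi_j$ equals it. Then
\[
-\Psi(\lambda)\ge\E\,[\lambda(A)-p_{\min}]_+\ge\E\sum_{j\in A}[\lambda_j-p_{\min}]_+=p_{\min}\sum_j[\lambda_j-p_{\min}]_+ .
\]
Using $\ln t\le t-1$, we obtain
\[
\log\frac1{p_{\min}}-H(\lambda)=\sum_j\lambda_j\log\frac{\lambda_j}{p_{\min}}
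\le\frac{\log e}{p_{\min}}\sum_j[\lambda_j-p_{\min}]_+
\le-\frac{\log e}{p_{\min}^2}\,\Psi(\lambda).
\]
This inequality is linear in $(H(\lambda),\Psi(\lambda))$. Hence $\rho\ge\log(1/p_{\min})+\Pi\,(\log e)/p_{\min}^2$ throughout $\Lcal$. Set $\Pi=0$.
\end{IEEEproof}

\section{Converse Proof}\label{sec:conv}
The proof has three steps. We cut out a window that is long but much shorter than the delay. We then sample a few disclosed symbols in the window and use them as the states $S_x$ and $S_y$. The resulting distribution is nearly admissible, and we repair it.

\subsection{Cutting out a window}
\begin{lemma}\label{window}
If $(R,\rho,\Pi)\in\Scal_d$, then for every $m\ge1$,
\[
\Big(R,\ \frac{d+m-1}{d}\,\rho,\ \Pi\Big)\in\Bcal_m .
\]
\end{lemma}

The case $m=1$ is the outer bound of \cite{SC}. The case $m=d$ shows that the inner bound $\Bcal_d$ loses at most a factor $2-1/d$ in key rate.

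\begin{IEEEproof}
Take an $(n,R,R_0)$ code. Let $T$ be uniform on $[n-m+1]$ and independent of everything else. Use the $m$ letters starting at time $T$, with
\[
Q_0=(T,M,W^{T-d}),\qquad V=K .
\]
Given $(M,K)$, the pairs $(X^n,W_x^n)$ and $(Y^n,W_y^n)$ are independent. They remain so after conditioning on a prefix of $W_x^n$ and a prefix of $W_y^n$. The prefixes end before the window, so we obtain an $m$-letter distribution.

The chain $X_i^n-(M,K,X^{i-1})-W^{i-1}$ and the independence of the source letters give
\[
I(X_i^{i+m-1};M,K,W^{i-d})\le\sum_{j=i}^{i+m-1}I(X_j;M,K|X^{j-1}).
\]
Each $j$ occurs for at most $m$ values of $i$. The sum over $i$ is thus at most $mI(X^n;M,K)\le mnR$. Similarly,
\[
I(W_i^{i+m-1};K|M,W^{i-d})\le\sum_{j=\max\{1,i-d+1\}}^{i+m-1}I(W_j;K|M,W^{j-1}).
\]
Here each $j$ occurs at most $d+m-1$ times, so the sum over $i$ is at most $(d+m-1)nR_0$.

At every time $j\ge i$, the adversary knows $(M,W^{i-d})$. Restricting him to this information cannot lower the payoff. All but $2m$ times lie in exactly $m$ windows, so the average payoff in \eqref{block} is at least that of the code minus $O(m/n)$. Average over $i$, let $n\to\infty$, and take closures.
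\end{IEEEproof}

\subsection{Sampling the hidden states}
\begin{lemma}\label{sample}
Suppose an $m$-letter distribution supports $(R,\rho,\Pi)$, and let $t$ be an integer with $1\le t\le m/2$. There is a distribution of the form \eqref{factor}, with $X\sim P_X$, that satisfies the key and payoff inequalities in \eqref{region} and
\begin{align}
I(X;Q,U,V,S_x)&\le R+\frac tm\log|\Xcal|,\label{sa}\\
I(W_x;V|Q,U,S_x)+I(W_y;V|Q,U,S_y)&\le\frac{2\rho}{t},\label{sb}\\
\E\,\|P_{X|QVS_x}-P_X\|_2^2&\le\frac2m.\label{sc}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $J^m$ be an independent uniform permutation of $[m]$. For $0\le s<t$, put
\[
Q=(Q_0,J^s),\quad U=J_{s+1},\quad (X,Y,W)=(X_U,Y_U,W_U),
\]
\[
S_x=(W_{x,J_1},\dots,W_{x,J_s}),\qquad S_y=(W_{y,J_1},\dots,W_{y,J_s}).
\]
Given $(Q,V)$, the three objects $U$, $(X^m,W_x^m)$, and $(Y^m,W_y^m)$ are independent. Moreover, $U$ is uniform on the positions outside $J^s$. This proves \eqref{factor}.

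Since the permutation is independent of the block, $I(S_x,S_y;V|Q)\le I(W^m;V|Q_0)\le\rho$. For the same reason, the payoff in \eqref{region} equals the average payoff in \eqref{block}.

By the chain rule, the sum of $I(W_x;V|Q,U,S_x)$ over $s=0,\dots,t-1$ equals
\[
I(W_{x,J_1},\dots,W_{x,J_t};V|Q_0,J^m)\le\rho .
\]
The same holds for $W_y$. Hence some $s<t$ satisfies \eqref{sb}, and we fix it.

For $0\le j<m$, let $r_j=I(X_{J_{j+1}};Q_0,V,X_{J_1},\dots,X_{J_j}|J^m)$. These numbers are nondecreasing, by the symmetry of the permutation. Because the source is i.i.d., they sum to $I(X^m;Q_0,V)\le mR$. Thus $(m-s)r_s\le mR$, which gives $r_s\le R+(t/m)\log|\Xcal|$. By data processing, the left side of \eqref{sa} is at most $r_s$.

Finally, let $\hat P$ be the empirical distribution of the $m-s$ source letters outside $J^s$. Then $P_{X|QVS_x}=\E[\hat P|Q,V,S_x]$. Those letters are i.i.d., so $\E\|\hat P-P_X\|_2^2\le1/(m-s)\le2/m$. Jensen's inequality gives \eqref{sc}.
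\end{IEEEproof}

\subsection{Making the constraints exact}
In the next lemma it is essential that the constants do not depend on the auxiliary alphabets.

\begin{lemma}\label{repair}
Consider a distribution of the form \eqref{factor} with $X\sim P_X$. Suppose the left sides of \eqref{sb} and \eqref{sc} are at most $\delta^3$, where $0<\delta\le1/2$. Then $\Scal_\infty$ contains
\[
\Big(I(X;Q,U,V,S_x)+\eta,\ \ I(S_x,S_y;V|Q)+\eta,\ \ \min_{z(\cdot)}\E\,\pi(X,Y,z(Q,U))-\eta\Big)
\]
with $\eta=O(\delta\log(1/\delta))$. The implied constant depends only on $P_X$, $\pi$, and the disclosure channels.
\end{lemma}
\begin{IEEEproof}
We use Hoffman's bound \cite{Hoffman} in the following form. For a channel matrix $G$ there is a constant $c$ such that, for any input distributions $p$ and $p'$, some input distribution $p_1$ satisfies
\[
p_1G=p'G,\qquad\|p_1-p\|_1\le c\,\|pG-p'G\|_1 .
\]

\emph{Enforcing (ii).} Let $G=P_{W_x|X}$. For each $(q,u,v,s_x)$ of positive probability, apply the bound with $p=P_{X|q,u,v,s_x}$ and $p'=P_{X|q,u,s_x}$. The resulting kernel $p_1$ has an image $p_1G$ that does not depend on $v$. By Pinsker's inequality,
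\begin{equation}\label{pinsker}
\E\,\|p_1-p\|_1^2\le2c^2I(W_x;V|Q,U,S_x)=O(\delta^3).
\end{equation}
Modify the kernel of $Y$ in the same way.

\emph{Enforcing (i).} Let $\bar p$ be the average of $p_1$ over $u\sim P_{U|q}$. It is a function of $(q,v,s_x)$, and $\bar pG$ does not depend on $v$. By \eqref{pinsker}, Jensen's inequality, and the hypothesis, $\E\|\bar p-P_X\|_2^2=O(\delta^3)$.

Call $(q,v,s_x)$ \emph{good} if $(1-\delta)\bar p\le P_X$ in every coordinate. At a bad triple, some coordinate of $\bar p-P_X$ exceeds $\delta p_{\min}$. By Markov's inequality, bad triples have probability $O(\delta)$.

At a good triple, keep the state $s_x$ and generate $X$ from
\[
p_2=(1-\delta)p_1+\big(P_X-(1-\delta)\bar p\big).
\]
This is a probability distribution, and $\|p_2-p_1\|_1\le2\delta$. At a bad triple, replace the state by a new symbol $*$ and put $p_2=P_X$. Call the new state $S_x'$. In both cases the average of $p_2$ over $u$ is $P_X$, and $p_2G$ is determined by $(q,u,s_x')$. Since $S_x'$ is a function of $(Q,V,S_x)$, the form \eqref{factor} is preserved. The new distribution is therefore admissible.

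\emph{The cost.} Let $F$ indicate a bad triple. Since $S_x'$ is a function of $(S_x,F)$, the key term grows by at most $H(F)=O(\delta\log(1/\delta))$. The law of $(Q,U,X,Y)$ moves by $O(\delta)$ in total variation, so the payoff changes by $O(\delta)$.

The new rate term is $H(P_X)-\E H(p_2)$, while originally $I(X;Q,U,V,S_x)=H(P_X)-\E H(p)$. We have $\E\|p_2-p\|_1=O(\delta)$. Entropy on the fixed alphabet $\Xcal$ has a concave modulus of continuity of order $\tau\log(1/\tau)$ as $\tau\to0$. By Jensen's inequality, the two terms differ by $O(\delta\log(1/\delta))$.
\end{IEEEproof}

\subsection{Completing the proof of Theorem~\ref{main}}\label{sec:finish}
Let $(R,\rho,\Pi)\in\Scal_d$ with $d\ge2$. Choose
\[
m=2\lceil d^{4/5}\rceil,\quad t=\lceil d^{3/5}\rceil,\quad
\rho'=\frac{d+m-1}{d}\rho,\quad \delta=\Big(\frac{2(1+\rho')}{t}\Big)^{1/3}.
\]
Then $\rho'-\rho\le4\rho d^{-1/5}$, $t/m\le d^{-1/5}$, and $d^{-1/5}\le\delta=O((1+\rho)^{1/3}d^{-1/5})$.

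By Lemma~\ref{window}, $(R,\rho',\Pi)\in\Bcal_m$. If $\delta<1/2$, apply Lemmas~\ref{sample} and~\ref{repair} to supported triples converging to this point. Since $\Scal_\infty$ is closed, part 2 follows. If $\delta\ge1/2$, a large enough $C$ makes $\eps\ge b$, and constant auxiliary variables suffice.

For part 3, Lemma~\ref{window} with $m=1$ gives $\rho_1\le\rho_d$, and part 1 gives $\rho_d\le\rho_\infty$. Suppose $\rho_d(R,\Pi)$ tends to a finite value $\rho$ along a subsequence. By part 2, $(R,\rho,\Pi)$ is a limit of points of $\Scal_\infty$, so $\rho\ge\rho_\infty(R,\Pi)$. This proves convergence. Finiteness was shown in Section~\ref{sec:ach}. \hfill\IEEEQED

The cardinality bounds in \cite[Theorem 1]{SC} apply to $\Bcal_m$. The distribution just constructed can therefore be taken on alphabets whose sizes depend only on $d$ and the model. Since $\Scal_\infty\subseteq\Scal_d$, these alphabets approximate each point of $\Scal_\infty$ to the accuracy $\eps$ of part 2.

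\subsection{Lossless communication}
\begin{IEEEproof}[Converse in Theorem~\ref{lossless}]
Suppose $\rho=\liminf_d\rho_d(\Pi)$ is finite. We show that $(\rho,\Pi)\in\Lcal$. Fix an even $m$ and $\eta\in(0,1)$.

Fano's inequality gives $H(X^n|M)\le nR_0+o(n)$. Counting as in Lemma~\ref{window},
\[
\sum_iH(X_i^{i+m-1}|M,X^{i-d})\le(d+m-1)\,H(X^n|M).
\]
For suitable large $d$ and $n$, the window of that lemma thus has $H(X^m|Q_0)\le\rho+\eta$ and average payoff at least $\Pi-\eta$.

Apply Lemma~\ref{sample} with $V=Y^m=X^m$, $W_x=X$, $W_y$ constant, and $t=m/2$. Write $S=S_x$. In that construction $S$ is a function of $(Q,V)$ and $X$ is a function of $(U,V)$. Hence
\[
H(S|Q)\le\rho+\eta,\qquad H(X|Q,U,S)=O(1/m),\qquad\E\|P_{X|QS}-P_X\|_1=O(m^{-1/2}),
\]
where the constants may depend on $\rho$. Since $1-\max_xp(x)\le H(p)$, some function $f(Q,U,S)$ equals $X$ except with probability $O(1/m)$.

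Given $Q=q$, form the candidates $f(q,U,s)$, one for each $s$, with weights $\lambda^q=P_{S|q}$. Because $U$ and $S$ are independent given $Q$,
\[
\E\min_z\sum_s\lambda^Q_s\,\pi(f(Q,U,s),z)\ge\Pi-\eta-O(1/m).
\]
For the same reason, candidate $s$ has the law of $f(Q,U,S)$ given $(q,s)$. Averaged over $(q,s)$, the distance of this law from $P_X$ is $O(m^{-1/2})$. Use a maximal coupling to change each candidate into one with law exactly $P_X$. This alters the last display by $O(m^{-1/2})$. Therefore
\[
\E H(\lambda^Q)\le\rho+\eta,\qquad\E\Psi(\lambda^Q)\ge\Pi-\eta-O(m^{-1/2}).
\]
Let $\eta\to0$ and $m\to\infty$, and use that $\Lcal$ is closed and convex.
\end{IEEEproof}

\section{Other Forms of Disclosure}\label{sec:other}
Now let $W_i$ be drawn from a memoryless channel $P_{W|XYZ}(\cdot|X_i,Y_i,Z_i)$ and reach Node C at step $i+d$. The signal may depend jointly on the source and the reconstruction. It may also depend on the adversary's action, so he may have to give up payoff to obtain information. Codes are defined as before, and Nodes A and B receive no feedback.

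\begin{thm}\label{active}
Suppose no two distinct distributions on $\Xcal\times\Ycal$ induce the same distribution of $W$ for every $z$. Let $\rho_\infty^{\mathrm{full}}$ be the limit in Theorem~\ref{main} for $W=(X,Y)$. Then, at every $(R,\Pi)$, the present model has $\rho_d\le\rho_\infty^{\mathrm{full}}$ for all $d$, and $\rho_d\to\rho_\infty^{\mathrm{full}}$.
\end{thm}
\begin{IEEEproof}
An adversary who sees $(X^{i-d},Y^{i-d})$ can simulate $W^{i-d}$. This gives the inequality.

For the converse, fix $\gamma\in(0,1)$. Randomized strategies are mixtures of deterministic ones, so we may let the adversary randomize. At each step, independently with probability $\gamma$, he plays a uniform action and records $(Z_i,W_i)$. Otherwise he records an erasure. The record is the output of a memoryless channel $G$ from $\Xcal\times\Ycal$. By hypothesis $G$ is injective. Its rows are thus linearly independent, and it has a right inverse $G^+$.

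Let $N_\eta$ act independently on $X$ and $Y$, passing each with probability $\eta$ and otherwise replacing it by a uniform letter. Write $N_0=GE_0$, where every row of $E_0$ is uniform, and put
\[
E=E_0+G^+(N_\eta-N_0).
\]
The rows of $E$ sum to one, and its entries are nonnegative for small $\eta>0$. Also $GE=N_\eta$. By passing his record through $E$, the adversary obtains the delayed output of $N_\eta$.

At the steps where he does not play uniformly, he follows an optimal strategy for the disclosure $N_\eta$. His actions do not affect $(M,X^n,Y^n)$, so the uniform steps raise the payoff by at most $\gamma b$. Hence, if $(R,\rho,\Pi)\in\Scal_d$ in the present model, then $(R,\rho,\Pi-\gamma b)\in\Scal_d$ for $N_\eta$.

Both factors of $N_\eta$ are injective. By Corollary~\ref{cases}, its limit region is that of full disclosure. Apply part 2 of Theorem~\ref{main}, letting $d\to\infty$ and then $\gamma\to0$.
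\end{IEEEproof}

\section{Conclusion}
For finite memoryless sources and separate disclosure channels, the key needed per delay period converges to the value given by \eqref{region}. It is asymptotically optimal to renew the secret once per period and, in between, to use a memoryless cipher under which the source looks right in every hidden state. When $d$ is much longer than the time needed to identify that state, the amount of noise in the disclosure no longer matters.

We have not determined the best rate of convergence, nor the limit for joint disclosure channels that violate the hypothesis of Theorem~\ref{active}.

\appendices
\section{Proof of Theorem~\ref{hamming}}\label{app:hamming}
Here $\pi_{\max}=1-p^*$, and $1-\Psi(\lambda)$ is the least possible value of $\E\max_x\lambda(\{j:\xi_j=x\})$.

\emph{Achievability.} Take $k$ systematic samples from $P_X$ with equal weights. If $k\le N$, they are distinct, and the payoff is $1-1/k$. If $k=N+1$ and only one letter has probability above $1/k$, that letter occurs at least once and the others occur at most once. It is then always a best guess, and the payoff is $1-p^*$. Convexity gives the stated equalities, once the upper bound is proved.

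\emph{Converse.} The function $\phi_\infty$ is concave and nondecreasing, so it suffices to show $\Psi(\lambda)\le\phi_\infty(H(\lambda))$. Sort the weights so that $\lambda_1\ge\lambda_2\ge\cdots$. Guessing $\xi_1$ or a most likely letter shows that $\Psi(\lambda)\le\min\{1-\lambda_1,1-p^*\}$.

Sorted probability vectors of a given length form a simplex whose vertices are the uniform distributions $u_k$ on $[k]$. Concavity of $H$ and $\phi$ then gives the known bound $1-\lambda_1\le\phi(H(\lambda))$ \cite{FM}. If $\lambda_1\ge1/N$, it follows that
\[
\Psi(\lambda)\le\min\{\phi(H(\lambda)),\,1-1/N\}\le\phi_\infty(H(\lambda)).
\]

Now let $\lambda_1<1/N$, so that $H(\lambda)>\log N$. Put $\sigma=\sum_{j>N}\lambda_j$ and $\theta=1-N(\lambda_1-\sigma)$. Let $A$ be the set of indices at which $\xi_j$ equals a fixed most likely letter. With probability at least $1-Np^*$, the set $A$ misses $[N]$, and then $\lambda(A)\le\sigma$. Thus
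\[
1-\Psi(\lambda)\ge\E\max\{\lambda(A),\lambda_1\}\ge p^*+(1-Np^*)(\lambda_1-\sigma)=\frac1N-\theta\Big(\frac1N-p^*\Big).
\]
On $[\log N,\infty)$, the function $\phi_\infty$ is the minimum of $1-p^*$ and the line through $(\log N,1-1/N)$ and $(\log(N+1),1-p^*)$. It remains to prove
\begin{equation}\label{theta}
H(\lambda)\ge\log N+\theta\log(1+1/N).
\end{equation}
Since $\theta$ is affine and $H$ is concave, we need only check the extreme points of the sorted simplex cut by $\lambda_1\le1/N$. There are two kinds.

The first is $u_k$ with $k\ge N$. With $a=N/k$, we have $H=\log N+\log(1/a)$ and $\theta=(N+1)(1-a)$. Equality holds in \eqref{theta} for $k=N$ and $k=N+1$. Larger $k$ follow because $\log(1/a)/(1-a)$ is decreasing in $a$.

The second lies between $u_j$ and $u_k$, with $j<N<k$. It has $j$ entries $1/N$ and $k-j$ entries $a/N$, where $a=(N-j)/(k-j)$. Here
\[
H=\log N+\frac{N-j}{N}\log\frac1a,\qquad\theta=(N-j)(1-a).
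\]
Then \eqref{theta} follows from $\ln(1/a)\ge1-a$ and $\ln(1+1/N)\le1/N$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{lossy}}\label{app:lossy}
Represent bits by $\pm1$, and use the one-sided form of Corollary~\ref{cases}.

\emph{Achievability.} Let $Q$ be constant, and let $U$ and $S_y$ be independent uniform signs. Obtain $S_x$ by flipping $S_y$ with probability $\beta$. Put $Y=US_y$, and obtain $X$ by flipping $US_x$ with probability $\alpha$. Then $X$ is uniform and independent of $S_x$. The rate term is $1-h(\alpha)$ and the key term is $1-h(\beta)$. Given $U$, each of the events $X=Y=1$ and $X=Y=-1$ has probability $(1-\alpha\star\beta)/2$.

\emph{Converse.} For $s\in[0,1]$, let
\[
\psi(s)=1-h\Big(\frac{1-\sqrt s}{2}\Big)=(\log e)\sum_{k\ge1}\frac{s^k}{2k(2k-1)} .
\]
This function is increasing and convex, with $\psi(0)=0$, so it is superadditive. For a sign $\xi$ and any variable $T$, put $g=\E[\xi|T]$. Then
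\begin{equation}\label{var}
I(\xi;T)=\E\psi(g^2)-\psi\big((\E g)^2\big)\ge\psi(\E g^2)-\psi\big((\E g)^2\big)\ge\psi(\operatorname{Var}g).
\end{equation}

Condition on a value of $(Q,U)$, under which $X-S_x-Y$ is a Markov chain. Let $v_x$ and $v_y$ be the variances of $\E[X|S_x]$ and $\E[Y|S_x]$ under this conditional law. The conditional payoff is
\[
\frac{1+\E XY-|\E X+\E Y|}{4}\le\frac{1+\operatorname{Cov}(X,Y)}{4}\le\frac{1+\sqrt{v_xv_y}}{4},
\]
where we used $rs\le|r+s|$ for $r,s\in[-1,1]$.

Now average over $(Q,U)$. By \eqref{var} and convexity,
\begin{align*}
R&\ge I(X;Q,U,S_x)\ge I(X;S_x|Q,U)\ge\psi(\E v_x),\\
\rho&\ge I(S_x;S_y|Q,U)\ge I(Y;S_x|Q,U)\ge\psi(\E v_y).
\end{align*}
Define $\alpha,\beta\in[0,1/2]$ by $\E v_x=(1-2\alpha)^2$ and $\E v_y=(1-2\beta)^2$. Then $R\ge1-h(\alpha)$ and $\rho\ge1-h(\beta)$. The Cauchy--Schwarz inequality gives
\[
\Pi\le\frac{1+(1-2\alpha)(1-2\beta)}{4}=\frac{1-\alpha\star\beta}{2}.
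\]

Finally, suppose $Y$ is disclosed. A triple supported by a one-letter distribution has $R\ge I(X;V|Q_0)$ and $\rho\ge I(Y;V|Q_0)$, with $X-V-Y$ given $Q_0$. The same argument, with $Q_0$ for $(Q,U)$ and $V$ for $S_x$, shows $\Bcal_1\subseteq\Scal_\infty$. Since $\Scal_\infty\subseteq\Scal_d\subseteq\Bcal_1$, all these regions coincide. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.
\bibitem{Yamamoto} H. Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{Cuff} P. Cuff, ``Using a secret key to foil an eavesdropper,'' in \emph{Proc. Allerton Conf.}, 2010, arXiv:1103.3746.
\bibitem{SC} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014, arXiv:1305.3905.
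\bibitem{SSCP} C. Schieler, E. C. Song, P. Cuff, and H. V. Poor, ``Source-channel secrecy with causal disclosure,'' 2012, arXiv:1210.1549.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``Joint source-channel secrecy using hybrid coding,'' 2015, arXiv:1504.05538.
\bibitem{GT} O. Gossner and T. Tomala, ``Secret correlation in repeated games with imperfect monitoring,'' \emph{Math. Oper. Res.}, vol. 32, 2007.
\bibitem{VG} M. Valizadeh and A. Gohari, ``Playing games with bounded entropy,'' 2017, arXiv:1702.05719.
\bibitem{JKM} H. N. Jendal, Y. J. B. Kuhn, and J. L. Massey, ``An information-theoretic treatment of homophonic substitution,'' in \emph{Proc. EUROCRYPT}, 1989.
\bibitem{Ho} S.-W. Ho, T. H. Chan, A. Grant, and C. Uduwerelle, ``Error-free perfect-secrecy systems,'' arXiv preprint, 2012.
\bibitem{Tsai} C.-Y. Tsai, G. K. Agarwal, C. Fragouli, and S. Diggavi, ``A distortion based approach for protecting inferences,'' in \emph{Proc. IEEE ISIT}, 2017.
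\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{Wang} B. Wang and R. Wang, ``Joint mixability,'' \emph{Math. Oper. Res.}, vol. 41, 2016.
\bibitem{Madow} W. G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol. 20, 1949.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\bibitem{FM} M. Feder and N. Merhav, ``Relations between entropy and error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
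\end{thebibliography}
\end{document}
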